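\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\CT}{CT}

\title[Short vectors and the secrecy gain]{Short vectors and the secrecy gain of unimodular lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
For even unimodular lattices in dimension $n=24m+8k$, $k\in\{0,1,2\}$, we prove that lowering the numbers of vectors of norms $2,4,\dots,2m$ raises the secrecy gain. No assumption on the minimum is needed. In particular, extremal lattices, when they exist, are strictly better than all other even unimodular lattices of their dimension. An analogous comparison holds for general unimodular lattices. We then prove the Belfiore--Sol\'e conjecture for every even unimodular lattice of minimum at least $2m$, which makes Ernvall-Hyt\"onen's formula for these lattices unconditional. We also prove it for all even unimodular lattices outside an exponentially small proportion of the mass. Finally, we show that the kissing number alone does not order even lattices by secrecy gain.
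\end{abstract}
\maketitle

\section{Introduction}
The secrecy function and the secrecy gain of a unimodular lattice $\Lambda\subset\mathbb R^n$ are
\[
\Xi_\Lambda(y)=\frac{\Theta_{\mathbb Z^n}(iy)}{\Theta_\Lambda(iy)},\qquad
\chi_\Lambda=\max_{y>0}\Xi_\Lambda(y),\qquad\text{where }\
\Theta_\Lambda(\tau)=\sum_{x\in\Lambda}e^{\pi i\|x\|^2\tau}.
\]
They were introduced by Belfiore and Oggier \cite{BO} as a design criterion for the Gaussian wiretap channel. The conjecture of Belfiore and Sol\'e \cite{BS} says that $\chi_\Lambda=\Xi_\Lambda(1)$. It was verified for the known extremal even lattices in \cite{EH0}, in small dimensions in \cite{LO}, and for further families in \cite{PS}. The weaker inequality $\Xi_\Lambda\ge1$ was recently proved by Kominers \cite{Ko} for $n\le32$ and for even lattices with $n=40$, and by Shi, Dai and Sol\'e \cite{SDS} for extremal lattices.

Lin and Oggier \cite{LO} expressed the secrecy gain of non-extremal lattices with $16\le n\le23$ through the kissing number. Ernvall-Hyt\"onen \cite{EH1} then considered even lattices in dimension $n=24m+8k$, $k\in\{0,1,2\}$, whose minimum is at least $2m$. She proved that $\chi_\Lambda$ grows when the number of vectors of norm $2m$ drops. Assuming the conjecture, she showed that each such vector adds $3^k/4^{6m+k}$ to $1/\chi_\Lambda$. The later version \cite{EH2} treats the minimum $2m-2$, again assuming the conjecture, and describes the obstacles to a general comparison.

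We remove the restriction on the minimum from the first of these statements, and the conjecture from the second. Theorem \ref{main} compares even unimodular lattices of arbitrary minimum: if $\Lambda$ has at most as many vectors of norm $\le 2s$ as $\Lambda'$ for every $s\le m$, then $\Xi_\Lambda\ge\Xi_{\Lambda'}$ everywhere. Theorem \ref{odd} is the analogue for all unimodular lattices. Theorem \ref{near} proves the conjecture for all even unimodular lattices of minimum at least $2m$, in every dimension.

We do not prove the conjecture in general. However, Theorem \ref{crit} proves it for every unimodular lattice with $\Theta_\Lambda(i)\le1+n/12$. By Corollary \ref{asym}, it therefore holds for all even unimodular lattices outside a proportion $O(0.93^n)$ of the mass, and for the best ones when $n$ is large. For all these lattices, Theorem \ref{main} gives $1/\chi_\Lambda$ as an explicit linear form, with positive coefficients, in the numbers of short vectors. The last section answers, for even lattices, a question on kissing numbers left open in \cite{EH2}.

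\section{Preliminaries}
We refer to \cite{CS} for lattices and theta functions. Unimodular lattices are integral, the norm of $x$ is $\|x\|^2$, and $N_r=N_r(\Lambda)$ is the number of vectors of norm $r$. An even unimodular lattice in dimension $n=24m+8k$ is \emph{extremal} if its minimum is $2m+2$. Throughout, $k\in\{0,1,2\}$.

Put $q=e^{\pi i\tau}$, $p=q^2$ and $D=p\,d/dp$. We write $[p^r]$ for the coefficient of $p^r$ and $\CT$ for the constant term, and $A\succeq0$ means that the series $A$ has nonnegative coefficients. Let $E_w$ be the normalized Eisenstein series, and let
\[
\Pi=\prod_{s\ge1}(1-p^s)^{-24},\qquad \Delta=\frac p\Pi,\qquad j=\frac{E_4^3}{\Delta},\qquad U=\frac1{j-1728}=\frac{\Delta}{E_6^2}.
\]
Then $Dj=-E_4^2E_6/\Delta$. With $z=\vartheta_2^4\vartheta_4^4/\vartheta_3^8$ we have
\begin{equation}\label{z}
E_4=\vartheta_3^8(1-z),\qquad \Delta=\frac{\vartheta_3^{24}z^2}{256},\qquad j=\frac{256(1-z)^3}{z^2}.
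\end{equation}
At $\tau=iy$, both $z$ and $\Xi_\Lambda$ are invariant under $y\mapsto1/y$. As $y$ goes from $1$ to $\infty$, the variable $z$ decreases from $1/4$ to $0$, and $j$ increases from $1728$ to $\infty$. Also $\Xi_\Lambda(y)\to1$. If $\Lambda\not\cong\mathbb Z^n$, then $N_1<2n$, so $\Xi_\Lambda(y)>1$ for large $y$. Hence the maximum defining $\chi_\Lambda$ exists.

Every modular form of weight $12m+4k$ for $SL_2(\mathbb Z)$, and in particular the theta function of an even unimodular lattice in dimension $24m+8k$, equals $g\Psi(j)$. Here
\[
g=E_4^k\Delta^m=p^m(1+\gamma_1p+\gamma_2p^2+\cdots)
\]
and $\Psi$ is a polynomial of degree at most $m$. The \emph{extremal form} is
\[
f=g\Phi(j)=1+\sum_{r>m}a_rp^r .
\]
Duke and Jenkins \cite[Theorem 1]{DJ} proved that the zeros of $f$ in the standard fundamental domain lie on the unit circle. Thus the monic polynomial $\Phi$ has all its $m$ roots in $[0,1728]$. This fact was brought to bear on the secrecy function in \cite{SDS}.

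\section{Fewer short vectors, larger secrecy gain}
We begin with even lattices. Define integers $B_r$, depending on $n$, by
\[
B=\sum_{r\ge0}B_rp^r=\frac{E_4^{2-k}\,\Pi^m}{E_6}.
\]

\begin{theorem}\label{main}
Let $\Lambda$ and $\Lambda'$ be even unimodular lattices in dimension $n=24m+8k$. If
\begin{equation}\label{dom}
\sum_{r=1}^s\frac{N_{2r}(\Lambda)}{504^r}\le\sum_{r=1}^s\frac{N_{2r}(\Lambda')}{504^r}\qquad(1\le s\le m),
\end{equation}
then $\Xi_\Lambda(y)\ge\Xi_{\Lambda'}(y)$ for all $y>0$. If one of the inequalities \eqref{dom} is strict, then $\Xi_\Lambda(y)>\Xi_{\Lambda'}(y)$ for all $y>0$, and $\chi_\Lambda>\chi_{\Lambda'}$. Moreover, $B_0=1$, $B_{r+1}\ge504B_r$, and
\begin{equation}\label{lin}
\frac1{\Xi_\Lambda(1)}=\frac{3^k}{4^{6m+k}}\sum_{r=0}^mB_{m-r}N_{2r}(\Lambda).
\end{equation}
\end{theorem}

By partial summation, \eqref{dom} holds if $\Lambda$ has at most as many vectors of norm $\le2s$ as $\Lambda'$ for each $s\le m$. When the left side of \eqref{dom} vanishes, we obtain the following.

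\begin{corollary}
An extremal even unimodular lattice has a strictly larger secrecy gain than every non-extremal even unimodular lattice of the same dimension.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\Theta_\Lambda=g\Psi(j)$. We recover $\Psi$ by a residue formula, which is a form of the generating function in \cite{DJ}. For fixed $t$, the series $\frac{\Psi(j)-\Psi(t)}{j-t}Dj$ is the derivative of a polynomial in $j$, so it has no constant term. Since $-Dj/(j-t)=1+O(p)$, we get
\[
\Psi(t)=\CT\left(\frac{\Theta_\Lambda}{g}\cdot\frac{-Dj}{j-t}\right).
\]
Put $t=1728+x$ and use $-U\,Dj=E_4^2/E_6$. This gives
\begin{equation}\label{res}
\Psi(1728+x)=[p^m]\Big(\Theta_\Lambda\,B\sum_{l\ge0}x^lU^l\Big).
\end{equation}
The same identity holds for any modular form of weight $n/2$. Taking $x=0$ and $z=1/4$ in \eqref{res} and \eqref{z} proves \eqref{lin}.

We have $E_6=1-504p-R$ with $R\succeq0$. Therefore $1/E_6\succeq0$ and
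\begin{equation}\label{504}
\frac{1-504p}{E_6}=1+\frac R{E_6}\succeq0 .
\end{equation}
Hence $(1-504p)B\succeq0$, that is, $B_{r+1}\ge504B_r$. Next, $DU/U=E_4^2/E_6\succeq0$. So $U/p$ is the exponential of a series with nonnegative coefficients, and $U\succeq0$.

For the comparison we may assume $m\ge1$. Then all coefficients of $\Pi^m$ are positive, so for $x\ge0$
\[
(1-504p)B\sum_{l\ge0}x^lU^l=\sum_{s\ge0}c_s(x)p^s\qquad\text{with every }c_s(x)>0.
\]
The numbers $c_s(x)$ do not depend on the lattice, and \eqref{res} becomes
\begin{equation}\label{pos}
\Psi(1728+x)=\sum_{s=0}^m504^s\,c_{m-s}(x)\sum_{r=0}^s\frac{N_{2r}(\Lambda)}{504^r}.
\end{equation}
On the imaginary axis we have $g>0$ and $x=j-1728\ge0$. Thus \eqref{dom} gives $\Theta_\Lambda(iy)\le\Theta_{\Lambda'}(iy)$, with strict inequality if one of the inequalities \eqref{dom} is strict.
\end{proof}

For general unimodular lattices put $F=\vartheta_4^4-\vartheta_2^4$ and
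\[
\Delta_8=\tfrac1{16}\vartheta_2^4\vartheta_4^4=q\prod_{s\ge1}(1-q^{2s-1})^8(1-q^{4s})^8 .
\]

\begin{theorem}\label{odd}
Let $\Lambda$ and $\Lambda'$ be unimodular lattices in dimension $n=8\mu+\nu$, $0\le\nu\le7$. If
\[
\sum_{r=1}^s\frac{N_r(\Lambda)}{22^r}\le\sum_{r=1}^s\frac{N_r(\Lambda')}{22^r}\qquad(1\le s\le\mu),
\]
then $\Xi_\Lambda\ge\Xi_{\Lambda'}$ everywhere. If one of these inequalities is strict, then $\chi_\Lambda>\chi_{\Lambda'}$. Moreover,
\[
\frac1{\Xi_\Lambda(1)}=\frac1{64^{\mu}}\sum_{r=0}^\mu B^*_{\mu-r}N_r(\Lambda),\quad\text{where}\quad
B^*=\sum_rB_r^*q^r=\frac{\vartheta_3^{8-\nu}}{F}\Big(\frac q{\Delta_8}\Big)^\mu .
\]
\end{theorem}

Thus a vector of norm $\mu$ has weight $4^{-3\mu}$. This agrees with \cite{LO} and corrects the exponent $5\mu$ printed in \cite[Theorem 3]{EH1}.

\begin{proof}
Let $h=\vartheta_3^8/\Delta_8=16/z$, so that $h\ge64$ on the imaginary axis. We have $\Theta_\Lambda=\vartheta_3^\nu\Delta_8^\mu\Psi(h)$ with $\deg\Psi\le\mu$. The classical identities $q\,dh/dq=-Fh$ and $F^2=\vartheta_3^8(1-4z)$ show that $V=1/(h-64)$ satisfies $q\,dV/dq=V\vartheta_3^8/F$. As in \eqref{res},
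\[
\Psi(64+x)=[q^\mu]\Big(\Theta_\Lambda\,B^*\sum_{l\ge0}x^lV^l\Big).
\]
Since $\vartheta_3\succeq0$ and $q/\Delta_8\succeq0$, the previous proof applies once we know that $1/F$ and $(1-22q)/F$ have positive coefficients.

We have $F=1+24\sum_{s\ge1}(-1)^s\sigma^*(s)q^s$, where $\sigma^*(s)$ is the sum of the odd divisors of $s$. For $M\ge2$,
\[
\sum_{s\le M}\sigma^*(2s)<\sum_{s\le M}\sigma_1(s)\le M^2\le\sum_{s\le M}\sigma^*(2s-1).
\]
So the coefficients of $F/(1-q)$ are $1,-23,1$, followed by negative numbers. Hence $F=(1-q)^2(1-22q-R)$ with $R\succeq0$, and both claims follow as in \eqref{504}.
\end{proof}

\section{The conjecture for lattices with a large secrecy gain}
\begin{theorem}\label{crit}
Let $\Lambda$ be a unimodular lattice in dimension $n$ satisfying one of the following conditions:
\begin{enumerate}
\item[(a)] $\Theta_\Lambda(i)\le1+n/12$;
\item[(b)] the minimum of $\Lambda$ is at least $1+n/(4\pi)$;
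\item[(c)] $\chi_\Lambda\ge22\,\vartheta_3(i)^n/n$.
\end{enumerate}
Then $\Xi_\Lambda$ decreases on $[1,\infty)$, and so $\chi_\Lambda=\Xi_\Lambda(1)$.
\end{theorem}

\begin{proof}
Let $y\ge1$ and $q=e^{-\pi y}$, and give $x\in\Lambda$ the probability $q^{\|x\|^2}/\Theta_\Lambda(iy)$. Let $M(y)$ and $V(y)$ be the mean and the variance of $\|x\|^2$, and let $M_0,V_0$ be the same quantities for $\mathbb Z^n$. Then $\frac d{dy}\log\Theta_\Lambda(iy)=-\pi M$ and $M'=-\pi V$. Differentiating $\Theta_\Lambda(i/y)=y^{n/2}\Theta_\Lambda(iy)$ gives
\[
M(1)=M_0(1)=\frac n{4\pi}.
\]

Assume (a). The event $x\ne0$ has probability $1-1/\Theta_\Lambda$, so the Cauchy--Schwarz inequality gives $M^2\le(V+M^2)(1-1/\Theta_\Lambda)$. All nonzero norms are at least $1$, so $\Theta_\Lambda(iy)-1\le e^\pi q\,(\Theta_\Lambda(i)-1)$. Therefore
\[
\frac V{M^2}\ge\frac1{\Theta_\Lambda(iy)-1}\ge\frac{12e^{-\pi}}{nq}>\frac{0.51}{nq}.
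\]
For $q\le e^{-\pi}$, the sums $s_r=\sum_{a\in\mathbb Z}a^rq^{a^2}$ satisfy $s_0\le1.0001(1+2q)$, $s_2\ge2q$ and $s_4\le2.003q$. Hence
\[
\frac{V_0}{M_0^2}=\frac1n\Big(\frac{s_0s_4}{s_2^2}-1\Big)<\frac{0.51}{nq}.
\]
Thus $(1/M)'>(1/M_0)'$ on $[1,\infty)$, and $M<M_0$ for $y>1$. This proves the claim, since $(\log\Xi_\Lambda)'=\pi(M-M_0)$.

If (b) holds, then $M(1)\ge(1+M(1))(1-1/\Theta_\Lambda(i))$. So $\Theta_\Lambda(i)\le1+n/(4\pi)$, which implies (a).

Finally, we show that (c) fails if (a) fails. Put $A=1+n/12$ and $u_0=4(\log A)/n$. For $u\ge0$, the convexity of $\log\Theta_\Lambda(iy)$ gives $\Theta_\Lambda(i+iu)\ge\max(1,Ae^{-nu/4})$. Since $\pi^2V_0\le\pi^2ns_4<0.86n$, we also have
\[
\vartheta_3(i+iu)^n\le\vartheta_3(i)^ne^{-nu/4+0.43nu^2}.
\]
Use these bounds for $u\le u_0$, and use $\vartheta_3(i+iu)\le\vartheta_3(i+iu_0)$ for $u\ge u_0$. We get $\chi_\Lambda\le\vartheta_3(i)^ne^{0.43nu_0^2}/A$. As $\log^2A\le n/12$, we have $nu_0^2\le4/3$, and so $\chi_\Lambda<22\,\vartheta_3(i)^n/n$.
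\end{proof}

\section{The conjecture for even lattices of minimum at least $2m$}
\begin{theorem}\label{near}
Let $\Lambda$ be an even unimodular lattice in dimension $n=24m+8k$ with minimum at least $2m$. Then $\Xi_\Lambda$ decreases on $[1,\infty)$. Consequently, for $m\ge1$,
\[
\frac1{\chi_\Lambda}=\frac{3^k}{4^{6m+k}}\big(B_m+N_{2m}(\Lambda)\big).
\]
\end{theorem}

Extremal lattices and some cases of small dimension are covered by the work cited in the introduction or by its methods. The main task here is to deal with large values of $N_{2m}$. Before the proof we state a consequence for lattices of any minimum. Its lower bound on the best secrecy gain is the Siegel--Weil argument of Oggier, Sol\'e and Belfiore \cite{OSB}.

\begin{corollary}\label{asym}
Every even unimodular lattice in dimension $n=24m+8k$ satisfies $\chi_\Lambda\le4^{6m+k}/(3^kB_m)$, with equality exactly for extremal lattices. As $n\to\infty$, the largest secrecy gain of an even unimodular lattice is
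\[
\tfrac12\,\vartheta_3(i)^n\big(1+O(0.93^n)\big),
\]
and for large $n$ every lattice attaining it satisfies the conjecture. If classes are weighted by $1/|\mathrm{Aut}\,\Lambda|$, the proportion of even unimodular lattices violating the conjecture is $O(0.93^n)$.
\end{corollary}

For $m=0$ we have $1/\Xi_\Lambda=(1-z)^k$, and there is nothing to prove. Let $m\ge1$. A lattice as in Theorem \ref{near} has $\Theta_\Lambda=f+Ng$ with $N=N_{2m}$. The first lemma shows that the conjecture is then equivalent to a bound on $N$. Put
\[
H=E_4^{2-k}\Big(\frac1{E_6}+\frac{9DE_4}{E_6^2}\Big),\qquad C_m=[p^m]\,H\Pi^m,\qquad K_n=\frac{3m+k}{6m-k}\,C_m .
\]

\begin{lemma}\label{thr}
Let $N\ge0$ be real, and regard $P=(f+Ng)/\vartheta_3^n$ as a function of $z\in(0,1/4]$. If $N\le K_n$, then $P$ is decreasing. If $N>K_n$, then $P$ is not minimal at $z=1/4$. For fixed $k$ we have $C_{m+1}\ge528C_m>0$.
\end{lemma}

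\begin{proof}
By \eqref{z}, $P=256^{-m}z^{2m}(1-z)^k(\Phi(j)+N)$ and $\frac{d\log j}{dz}=-\frac{2+z}{z(1-z)}$. Therefore $dP/dz$ has the sign of $N-L$, where
\[
L=\frac{j\Phi'(j)}\beta-\Phi(j),\qquad \beta=\frac{2m-(2m+k)z}{2+z}=m-\frac{(3m+k)z}{2+z}>0.
\]
The roots of $\Phi'$ lie in $[0,1728]$. So for $j>1728$ we have $\Phi'>0$ and $j\Phi''\ge(m-1)\Phi'$. It follows that
\begin{align*}
\frac{\beta^2}{\Phi'}\frac{dL}{dj}&\ge\beta(m-\beta)-j\frac{d\beta}{dj}\\
&=\frac{(3m+k)z}{(2+z)^3}\Big(\big(2m-(2m+k)z\big)(2+z)-2(1-z)\Big)>0,
\end{align*}
because $2m-(2m+k)z\ge(6m-k)/4\ge1$. Hence $L$ is smallest at $j=1728$, where $\beta=(6m-k)/9$.

We must show that this smallest value is $K_n$. Formula \eqref{res} for $f$ gives $\Phi(1728)=B_m$ and $\Phi'(1728)=[p^m]BU$. So $(6m-k)L(1728)$ is the constant term of the left side of the identity
\[
p^{-m}B\,(15552\,U-6m+k)=(3m+k)\frac H{\Delta^m}+9D\Big(\frac{E_4^{3-k}}{E_6^2\Delta^m}\Big).
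\]
This identity follows from $1728U=E_4^3/E_6^2-1$ and Ramanujan's equations $3DE_4=E_2E_4-E_6$, $2DE_6=E_2E_6-E_4^2$, $D\Delta=E_2\Delta$. The constant term of its right side is $(3m+k)C_m$, as required.

Finally, $(1-504p)H\succeq0$ by \eqref{504}, and $\Pi-1-24p\succeq0$. Thus
\[
C_{m+1}\ge[p^{m+1}]H\Pi^m+24C_m\ge528C_m.\qedhere
\]
\end{proof}

In most dimensions the bound $N\le K_n$ will follow from
\begin{equation}\label{coef}
0\le N_{2m+2s}=a_{m+s}+\gamma_sN\qquad(s\ge1).
\end{equation}
The dimensions $56$, $64$ and $88$ also need some geometry. We use the positive definiteness of the Gegenbauer kernels, which gives, for $M$ unit vectors in $\mathbb R^d$,
\begin{equation}\label{geg}
\sum_{a,b}\langle a,b\rangle^2\ge\frac{M^2}d,\qquad\sum_{a,b}\Big(\langle a,b\rangle^3-\frac{3\langle a,b\rangle}{d+2}\Big)\ge0 .
\end{equation}
We also use the absolute bound. It says that a set of lines in $\mathbb R^d$ whose unit vectors have their mutual inner products in a symmetric set of $l+1$ numbers has at most $\binom{d+l}{l+1}$ elements. Both facts are in \cite{DGS}. The next lemma adapts the standard method of switching and projecting equiangular lines; compare \cite{GY}.

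\begin{lemma}\label{sph}
Let $X\subset\mathbb R^{d+1}$ be a set of unit vectors with mutual inner products in $\{\frac15,-\frac15,-\frac35\}$. If $d=60$, then $|X|\le492$. If $d=62$ and $-\frac35$ does not occur, then $|X|\le333$.
\end{lemma}

\begin{proof}
Fix $c\in X$. The vectors $a$ with $\langle a,c\rangle=-3/5$ have normalized projections to $c^\perp$ with mutual inner products at most $-1/4$. So there are at most five of them.

The other $M$ vectors $a\ne c$ have $\langle a,c\rangle=\epsilon_a/5$ with $\epsilon_a=\pm1$. The unit vectors $\tilde a=(5\epsilon_aa-c)/\sqrt{24}$ lie in $c^\perp\cong\mathbb R^d$ and have inner products in $\{\frac16,-\frac14,-\frac23,\frac7{12}\}$. The value $\frac7{12}$ requires $\langle a,b\rangle=-\frac35$ and $\epsilon_a\ne\epsilon_b$. Suppose that $s$ vectors $\tilde b$ have inner product $\frac7{12}$ with a given $\tilde a$. They all have the same sign $\epsilon_b$, so their mutual inner products are at most $\frac16$. The norm of their sum then gives $(7s/12)^2\le s+s(s-1)/6$, whence $s\le4$.

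Put $\delta=\frac{36}{d+2}-\frac12$, which lies in $(0,\frac1{12})$, and
\[
\varphi(t)=\Big(t-\frac16\Big)\Big(t+\frac14\Big)(t-\delta)=t^3-\frac{3t}{d+2}+\Big(\frac1{12}-\delta\Big)t^2+\frac\delta{24}.
\]
Sum $\varphi(\langle\tilde a,\tilde b\rangle)$ over all pairs, and use \eqref{geg} and $\varphi(-\frac23)<0$. This gives
\[
M\Big(\frac{1/12-\delta}d+\frac\delta{24}\Big)\le\varphi(1)+4\varphi\Big(\frac7{12}\Big).
\]
For $d=60$ we get $M\le486$. If $-\frac35$ does not occur, the last term is absent, and for $d=62$ we get $M\le332$.
\end{proof}

\begin{lemma}\label{cliq}
Let $\Lambda$ be an even lattice of minimum $4$ and dimension at most $64$. For a set $\mathcal C$ of minimal vectors with mutual inner products $2$, let $S(\mathcal C)$ be the set of minimal vectors having inner product $2$ with all elements of $\mathcal C$. Then $|S(\mathcal C)|\le1485$ if $|\mathcal C|=2$, and $|S(\mathcal C)|\le20916$ if $|\mathcal C|=1$.
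\end{lemma}

\begin{proof}
Let $r=|\mathcal C|$, let $c\in\mathcal C$, and let $x\ne x'$ be in $S(\mathcal C)$ with $a=\langle x,x'\rangle$. The vector $x+x'-c$ has norm $4+2a$. Hence $a\in\{0,1,2\}$, unless $x+x'=c$, which is possible only for $r=1$. The normalized projections of $x$ and $x'$ to $\mathcal C^\perp$ have inner product $\frac{a(r+1)-2r}{2r+4}$.

For $r=3$ these values are $\frac15,-\frac15,-\frac35$, so $|S(\mathcal C)|\le492$ by Lemma \ref{sph}.

For $r=2$ the values are $\frac14,-\frac18,-\frac12$. By the case $r=3$, the value $\frac14$ occurs at most $492$ times for each $x$. The sum of the projections has nonnegative norm, so $0\le\frac98+\frac38\cdot492-\frac18|S(\mathcal C)|$. Thus $|S(\mathcal C)|\le1485$.

For $r=1$ the projections form an antipodal set in $\mathbb R^{63}$ with inner products $0,\pm\frac13,-1$. Each of $\pm\frac13$ occurs at most $1485$ times for each $x$. By \eqref{geg}, $|S(\mathcal C)|\le63\,(2+2\cdot1485/9)=20916$.
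\end{proof}

\begin{proof}[Proof of Theorem \ref{near}]
Theorem \ref{crit}(b) covers $k=1$, $m\ge19$ and $k=2$, $m\ge26$. In all other cases we show that $N\le K_n$. The theorem then follows from Lemma \ref{thr} and \eqref{lin}.

\smallskip
\emph{Step 1: the coefficients.} For $s=1,2,3$ put $G_s=-Dj\,R_s(j)/g$, where $R_1=1$,
\[
R_2=j-744+\gamma_1,\qquad R_3=j(j-1488+\gamma_1)+\gamma_2-744\gamma_1+356652 .
\]
These polynomials are chosen so that $G_s=p^{-m-s}+O(p^{-m})$. As $fG_s$ is the derivative of a polynomial in $j$, its constant term vanishes. Hence
\begin{equation}\label{ct}
a_{m+s}=-\CT G_s=-\CT\big(E_4^{2-k}E_6\,\Delta^{-m-1}R_s\big).
\end{equation}
This is the classical way to compute extremal coefficients; see \cite{MOS}. Expanding $g$ gives $\gamma_1=240k-24m$ and
\[
\gamma_2=288m^2-5796m+2160\ \ (k=1),\qquad\gamma_2=288m^2-11556m+61920\ \ (k=2).
\]
For $k=2$ and $m=3,4,5,6$, the values of $-\gamma_3$ are $2270208$, $2885120$, $3277120$ and $3460032$. Also
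\[
H/E_4^{2-k}=1+2664p+2486808p^2+1902158496p^3+1324001611512p^4+\cdots.
\]
Direct expansion gives the following values.
\[
\begin{array}{r|r|l|l}
n&C_m&K_n>&\text{extremal coefficients}\\\hline
48&3979584&1.98\cdot10^6&a_3=52416000\\
56&3268944&2.08\cdot10^6&a_3<1.56\cdot10^7,\ a_4<3.7\cdot10^{10}\\
64&2615904&2.09\cdot10^6&a_3<2.62\cdot10^6,\ a_4<1.96\cdot10^{10}\\
80&2737903872&1.61\cdot10^9&a_5<7.55\cdot10^{12}\\
88&2088471552&1.43\cdot10^9&a_4<1.69\cdot10^8,\ a_5<2.49\cdot10^{12},\\
&&&a_6<6.3\cdot10^{15}\\
112&1518860354976&9.66\cdot10^{11}&a_7<1.19\cdot10^{18}
\end{array}
\]

\smallskip
\emph{Step 2: $m=1$, and $n=48,80,112$.} For $n=24,32,40$ we have $K_n=1584$, $2342.4$, $3360$. The classification of root systems gives $N\le2n(n-1)=1104$, $1984$, $3120$ respectively, which suffices. For $n=48,80,112$ we use \eqref{coef} with $s=1,2,3$ respectively. It gives $N\le1092000$, $N<6\cdot10^8$ and $N<4.2\cdot10^{11}$, and these bounds are below $K_n$.

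\smallskip
\emph{Step 3: the larger values of $m$.} We estimate \eqref{ct} on the circle $|p|=0.01$. The series $1/\Delta$, $j-744$ and $1-E_4^{2-k}E_6=1-E_{14-4k}$ have nonnegative coefficients. Evaluating them at $p=0.01$ shows that on this circle
\[
|1/\Delta|<127.6,\qquad|j-744|<5324,\qquad|E_4^{2-k}E_6|<78.6,\ 23.2,\ 7.84
\]
for $k=0,1,2$ respectively. By \eqref{coef} we obtain $N\le\kappa\cdot127.6^{m+1}$, with $\kappa$ as follows.
\[
\begin{array}{c|c|c|r|c|c}
k&m&s&-\gamma_s\ge&|R_s|\le&\kappa\\\hline
0&m\ge3&1&72&1&1.1\\
1&4\le m\le18&2&8856&5650&15\\
2&m=5,6&3&3277120&3.5\cdot10^7&84\\
2&7\le m\le25&2&4860&5650&84
\end{array}
\]
Let $m_0=k+2$. By Lemma \ref{thr}, $K_n\ge\frac12\,528^{m-m_0}C_{m_0}$. For $m=m_0+1$ and $k=0,1,2$, our upper bound on $N$ and this lower bound on $K_n$ compare as
\[
3\cdot10^8<10^9,\qquad5.1\cdot10^{11}<7.2\cdot10^{11},\qquad3.7\cdot10^{14}<4\cdot10^{14}.
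\]
Since $127.6<528$, the inequality persists for the larger $m$ in the table. Only $n=56,64,88$ remain.

\smallskip
\emph{Step 4: pairs of minimal vectors.} We may assume $N>0$. Let $n_l$ be the average number of minimal vectors having inner product $l$ with a given minimal vector. Then $n_{-l}=n_l$ and
\begin{equation}\label{sum}
N=2+n_0+2(n_1+\dots+n_m).
\end{equation}
A pair $(x,x')$ with $\langle x,x'\rangle=-l$, $0\le l\le m$, has sum $u$ of norm $4m-2l$. Its difference $v$ is orthogonal to $u$ and has norm $4m+2l$. Suppose that another pair has the same sum and has difference $v'\ne\pm v$. Then $(v\pm v')/2$ are nonzero lattice vectors, of norms $2m+l\pm\langle v,v'\rangle/2$. These norms are even and at least $2m$, so
\begin{equation}\label{ip}
\langle v,v'\rangle/2\in\{-l,-l+2,\dots,l\}.
\end{equation}
The absolute bound in $u^\perp$ now gives $Nn_l\le2\binom{n-1+l}{l+1}N_{4m-2l}$.

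Let $n=88$, and suppose that $N>1.43\cdot10^9$. By \eqref{coef},
\[
N_8/N<409,\qquad N_{10}/N<31600,\qquad N_{12}/N<2.14\cdot10^6 .
\]
Then \eqref{sum} gives the contradiction
\[
N<2+174\cdot2.14\cdot10^6+2\,(7656\cdot31600+227128\cdot409+5110380)<1.1\cdot10^9 .
\]

\smallskip
\emph{Step 5: $n=56,64$.} Suppose that $N>2.08\cdot10^6$. In both dimensions, \eqref{coef} gives $N_6/N<434$ and $N_8/N<49400$. By Lemma \ref{cliq}, $n_2\le20916$. For $l=1$, the vectors $v$ in \eqref{ip} span equiangular lines with cosine $1/5$ in at most $63$ dimensions. So Lemma \ref{sph} gives $n_1\le666\cdot434$.

To bound $n_0$, let $u$ have norm $8$, and let $r(u)$ be the number of minimal vectors $x$ with $\langle x,u\rangle=4$. For such $x$, the vector $u-x$ is minimal and orthogonal to $x$, and so $\sum_ur(u)=Nn_0$. Let $x'\notin\{x,u-x\}$ be another such vector. The products $\langle x',x\rangle$ and $\langle x',u-x\rangle$ are at most $2$ and add up to $4$, so both equal $2$. Hence $x\in S(\{x'\})$ and $e=x+x'-u\in S(\{x,x'\})$. The triple $(x',x,e)$ determines $(u,x,x')$. By the Cauchy--Schwarz inequality and Lemma \ref{cliq},
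\[
\frac{(Nn_0)^2}{N_8}-2Nn_0\le\sum_ur(u)\big(r(u)-2\big)\le N\cdot20916\cdot1485 .
\]
This gives $n_0<1.29\cdot10^6$. Now \eqref{sum} yields
\[
N<2+1.29\cdot10^6+2\,(666\cdot434+20916)<1.91\cdot10^6,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{asym}]
Let $m\ge1$. By \eqref{pos}, $\Theta_\Lambda(iy)\ge f(iy)$, with equality only for extremal lattices. By Lemma \ref{thr} with $N=0$, the function $\vartheta_3(iy)^n/f(iy)$ is largest at $y=1$. Hence
\[
\chi_\Lambda\le\frac{\vartheta_3(i)^n}{f(i)}=\frac{4^{6m+k}}{3^kB_m},
\]
with equality exactly when $\Lambda$ is extremal.

Put $T_\Lambda=\sum_{r=1}^m504^{-r}N_{2r}$ and $w=n/2$. By Theorem \ref{main},
\begin{equation}\label{sand}
f(i)\le\Theta_\Lambda(i)\le f(i)(1+T_\Lambda).
\end{equation}
By the Siegel--Weil formula, the weighted average of $\Theta_\Lambda$ is $E_w$. So the average of $N_{2r}$ is at most $2(2\pi)^wr^{w-1}/(w-1)!$. The function $r^{w-1}504^{-r}$ increases for $r\le w/12$, and $w!\ge(w/e)^w$. Therefore the average of $T_\Lambda$ is at most
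\[
2w\Big(\frac{\pi e}{6\cdot504^{1/12}}\Big)^w=O(0.93^n).
\]
Since $4\mid w$, the defining series gives $E_w(i)=2+O(2^{-w/2})$. Averaging \eqref{sand}, we find $f(i)=2+O(0.93^n)$.

Some lattice has $\Theta_\Lambda(i)\le E_w(i)$. So the largest secrecy gain lies between $\vartheta_3(i)^n/E_w(i)$ and $\vartheta_3(i)^n/f(i)$, which proves the asymptotic formula. For large $n$, Theorem \ref{crit}(c) applies to the lattices attaining it. Finally, by Markov's inequality, $T_\Lambda\le1$ outside a proportion $O(0.93^n)$. For these lattices and large $n$, \eqref{sand} gives $\Theta_\Lambda(i)<5$, and Theorem \ref{crit}(a) applies.
\end{proof}

\section{Kissing numbers alone do not order even lattices}
In \cite{EH1}, an even and an odd lattice are shown to have equal kissing numbers and different secrecy gains. Whether this can happen for two even lattices is asked in \cite{EH2}. It can, already for minimum $2m-2$.

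By Theorem \ref{near}, an even unimodular lattice in dimension $24$ with $\rho$ roots has secrecy gain $2^{12}/(1008+\rho)$, attained at $y=1$. Secrecy functions multiply under orthogonal sums, so the secrecy gains of these lattices multiply as well. Write $\Lambda_{24}$ for the Leech lattice and $L(R)$ for the Niemeier lattice with root system $R$. In dimension $48$ we find the following lattices of minimum $2$.
\[
\begin{array}{l|r|l}
\Lambda&\text{kissing number}&2^{24}/\chi_\Lambda\\\hline
\Lambda_{24}\oplus L(A_3^8)&96&1008\cdot1104=1112832\\
L(A_1^{24})\oplus L(A_1^{24})&96&1056^2=1115136\\
\Lambda_{24}\oplus L(D_{24})&1104&1008\cdot2112=2128896\\
L(D_{12}^2)\oplus L(D_{12}^2)&1056&1536^2=2359296
\end{array}
\]
The first two lattices have the same kissing number and different secrecy gains. Of the last two, the one with the smaller kissing number has the smaller secrecy gain. So the conditions \eqref{dom} cannot be replaced by a comparison of kissing numbers.

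\end{document}
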